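# Recovering generic simple manifolds from finitely many continuum Isomap eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum Isomap recovers a flat convex manifold from finitely many eigenfunctions of an integral operator. On a curved manifold, a finite truncation has been expected to discard information. We show that generically it does not, when the manifold is simple (compact, with strictly convex boundary and a unique, nondegenerate geodesic between any two points). We assume a nondegeneracy condition, which we prove for a dense $G_\delta$ set of simple metrics and for all simple domains in the round 2-sphere. For any smooth positive sampling density, the metric is then the unique solution of an infinite-dimensional semidefinite program built from $N$ eigenpairs, and the solution is stable. For uniform sampling, these eigenpairs and the row means of the squared distance determine the manifold among all compact convex Riemannian manifolds of the same dimension and no larger volume. The number $N$ depends on the manifold and the density, and eigenvalues of both signs are used.

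*Keywords:* Manifold learning; Continuum Isomap; Exact recovery; Semidefinite programming; Geodesic ray transform

## 1. Introduction

Isomap (Tenenbaum et al., 2000) applies classical multidimensional scaling to geodesic distances. Zha and Zhang (2007) formulated its continuum limit as an eigenvalue problem. They proved that for an isometric image of a convex domain in $\mathbb R^n$, the first $n$ eigenfunctions are the original coordinates, up to a rigid motion. For curved manifolds they argued, in the remark closing their Section 4.1, that the spectrum is infinite and that finitely many eigenfunctions cannot be expected to represent the manifold fully. This raises the following question.

> Can a curved manifold be recovered exactly from a finite-dimensional Isomap embedding?

Later work reads distances from the eigenfunction expansion of the kernel. Perturbation bounds control the error near the flat case (Arias-Castro et al., 2020), and Trosset and Buyukbas (2020) interpret Isomap on curved manifolds as a Euclidean approximation of geodesic distance. Adams et al. (2020), Kroshnin et al. (2022) and Lim and Mémoli (2024) study the operator on metric measure spaces. When it is of trace class, the *infinite* expansion reproduces the distances on a manifold almost everywhere, while on some projective spaces even this fails (Ma and Stepanov, 2024). A finite expansion is exact when the operator has finite rank (Kroshnin et al., 2025). The closest result is that of Maria et al. (2020), for the unsquared distance kernel. They show that a truncated embedding determines the space up to a Gromov–Hausdorff error bounded by the discarded tails. None of these results gives exact recovery from a truncation of an operator of infinite rank.

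We prove such a result for nondegenerate simple manifolds. A squared distance is a function of $2n$ variables, but it is generated through the eikonal equation by a metric tensor, which depends on only $n$ variables. We show that finitely many eigenfunctions, combined with a convex relaxation of that equation, determine the tensor and hence the whole discarded tail. There are three main results.

- For any smooth positive density and $N$ large, the metric is the unique minimizer of a weighted trace, subject to convex constraints given by the first $N$ eigenpairs (Theorem 4).
- For uniform sampling, add the row means of the squared distance to the data. Then every other compact convex $n$-manifold with the same data has strictly larger volume (Theorem 7). Nothing is assumed about its curvature, diameter or topology.
- Nondegeneracy is generic among simple metrics (Theorem 8). It also holds for the spherical caps used as the curved example by Zha and Zhang.

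We order eigenvalues by absolute value, so negative ones are retained. We give no explicit bound on $N$.

Several ideas come from elsewhere. Comparing two metrics along the geodesics of one of them is standard in boundary rigidity (Croke, 1991). So is the gain of one derivative by averaged ray transforms (Stefanov and Uhlmann, 2004). Our volume argument is modeled on the Jacobian estimates of Besson et al. (1995) and Burago and Ivanov (2010), whose setting is different: the latter, for instance, use the entire boundary distance function. Proving exactness of a relaxation by a dual certificate is familiar from super-resolution (Candès and Fernandez-Granda, 2014).

Section 2 describes the truncated data. Section 3 contains two lemmas on squared distances. Recovery is proved in Section 4 and uniqueness in Section 5. Section 6 treats the nondegeneracy condition, and Section 7 concludes.

## 2. Continuum Isomap and its truncation

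Let $(M,g)$ be a compact connected Riemannian manifold of dimension $n\ge2$, with distance $d$. Let $\mu$ be a probability measure with smooth positive density. Integrals without a differential are taken with respect to $\mu$ or $\mu\otimes\mu$. Put $\sigma=d^2/2$. The row mean and the continuum Isomap kernel are

$$
\phi_0(x)=\int\sigma(x,y)\,d\mu(y),\qquad K(x,y)=-\sigma(x,y)+\phi_0(x)+\phi_0(y)-\int\phi_0 . \tag{1}
$$

List the nonzero eigenvalues of $K$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Choose orthogonal eigenfunctions with $\int\phi_j^2=|\lambda_j|$. They have mean zero and satisfy

$$
\int\sigma(x,y)\phi_j(y)\,d\mu(y)=\int\phi_0\phi_j-\lambda_j\phi_j(x),\qquad j\ge1. \tag{2}
$$

The *output of order $N$* consists of $\lambda_1,\dots,\lambda_N$ and the image of $\mu$ under $(\phi_1,\dots,\phi_N)$. The *augmented output* uses $(\phi_0,\phi_1,\dots,\phi_N)$ instead. Its extra coordinate is computed during centering, and it is also an input to the out-of-sample formula (17) of Zha and Zhang (2007). Write
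$$E_N=\operatorname{span}\{1,\phi_1,\dots,\phi_N\}.$$

**Definition.** The manifold $(M,g)$ is *simple* if its boundary is smooth and strictly convex and, for every $x$, the map $\exp_x$ is a diffeomorphism from its domain onto $M$.

This is the curved counterpart of a convex parameter domain. A simple manifold is diffeomorphic to a closed ball, $\sigma$ is smooth on $M\times M$, and simplicity is an open condition on $g$ (Paternain et al., 2023, Chapter 3).

**Definition.** A simple metric is *nondegenerate* if the space
$$V_g=\operatorname{span}\{1,\ \sigma(p,\cdot)-\sigma(p',\cdot):p,p'\in M\}$$
is dense in $C^2(M)$.

This condition does not involve $\mu$. It forces $K$ to have infinite rank, so no truncated expansion of $K$ is exact.

**Lemma 1.** *If $g$ is nondegenerate, then $\bigcup_NE_N$ is dense in $C^2(M)$. Consequently $(\phi_1,\dots,\phi_N)$ is an embedding for large $N$, and every smooth kernel $\kappa(x,y)$ is a $C^2(M\times M)$-limit of kernels $\kappa_N\in C^\infty(M)\otimes E_N$.*

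**Proof.** The operator with kernel $K$ is bounded from $L^2$ to $C^2$. Hence the eigenfunction expansion of $Kb$ converges in $C^2$ for every $b\in L^2$. If $\int b=0$, then $Kb$ differs from $-\int b(x)\sigma(x,\cdot)\,d\mu(x)$ by a constant. Letting $b\mu$ tend to $\delta_p-\delta_{p'}$ proves density. The other statements follow because embeddings are $C^1$-open and finite sums of products are dense in $C^2(M\times M)$. □

## 3. Squared distances on simple manifolds

From now on $(M,g)$ is simple, and we identify $M$ with the closed unit ball. Fix a smooth function $\rho$ that is positive inside $M$ and vanishes to first order on $\partial M$. Put
$$\xi(x,y)=\operatorname{grad}_x\sigma=-\exp_x^{-1}y.$$
In polar coordinates about $x$ we have $d\mu(y)=r^{n-1}D(x,y)\,dr\,d\theta$, with $D$ smooth and positive on $M\times M$. Let $\tau_\pm(x,\theta)$ be the forward and backward exit times of the geodesic with unit velocity $\theta$ at $x$.

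**Definition.** A pair $(S,G)$ is *admissible* if $S$ is a symmetric Lipschitz function on $M\times M$ vanishing on the diagonal, $G$ is a continuous symmetric covariant 2-tensor field, and

$$
\begin{pmatrix}2S(x,y)&d_xS\\ (d_xS)^{T}&G(x)\end{pmatrix}\succeq0\quad\text{almost everywhere}. \tag{3}
$$

Admissible pairs form a convex set. It contains $(d_G^2/2,G)$ for every Riemannian metric $G$ on $M$.

Given an admissible pair, put $u=S-\sigma$ and $h=G-g$. Testing (3) on $(-1,\xi)$ gives

$$
q:=S-d_xS(\xi)+\tfrac12G(\xi,\xi)=u-d_xu(\xi)+\tfrac12h(\xi,\xi)\ge0. \tag{4}
$$

The first variation of $\sigma$ in the direction $h$ is
$$Jh(x,y)=\frac r2\int_0^rh(\dot\gamma,\dot\gamma)\,dt,$$
where $\gamma$ is the unit-speed $g$-geodesic from $x$ to $y$ and $r=d(x,y)$. Define
$$Q=Jh-u,\qquad m=\iint Q .$$
For a contravariant symmetric field $B$, we write $\langle B,h\rangle=\int B^{ij}h_{ij}$.

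**Lemma 2.** *We have $Q\ge0$ and*

$$
m\ge c\iint\Big[\rho(x)+\Big(\frac{\rho(x)}{d(x,y)}\Big)^{n+1}\Big]q(x,y), \tag{5}
$$

*where $c>0$ does not depend on $(S,G)$. Suppose that $w(x,y)$ and $d_xw$ are continuous and that $w=0$ for $x\in\partial M$. Put*
$$A_w(x)=\int w\,\xi\otimes\xi\,d\mu(y),\qquad k_w=-\operatorname{div}_x(w\xi)-w,$$
*with the divergence taken relative to $\mu$. Then*

$$
\tfrac12\langle A_w,h\rangle=\iint wq+\iint k_wu. \tag{6}
$$

**Proof.** For almost every $y$ and almost every unit-speed geodesic $\gamma$ starting at $y$, equation (4) reads
$$\frac{d}{dt}\frac{u(\gamma(t),y)}t=\frac12h(\dot\gamma,\dot\gamma)-\frac{q(\gamma(t),y)}{t^2}.$$
By (3), $\sqrt S$ is Lipschitz in $x$, so $u/t\to0$ as $t\to0$. Therefore
$$Q(\gamma(r),y)=r\int_0^rq(\gamma(t),y)\,t^{-2}\,dt\ge0 .$$
Integrate in polar coordinates about $y$ and exchange the integrals in $r$ and $t$. This gives $m=\iint Wq$ with
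$$W(\gamma(t),y)\ge ct^{-n-1}\int_t^{\tau_+}r^n\,dr.$$
Since $\tau_+-t\ge c\rho(\gamma(t))$, we obtain (5). For (6), multiply (4) by $w$ and integrate by parts in $x$. □

For a kernel $k$, define its marginal by $k^\sharp(x)=\int[k(x,y)+k(y,x)]\,d\mu(y)$. The divergence theorem gives

$$
k_w^\sharp(x)=-\operatorname{div}\int w\xi\,d\mu(y)-\int[w(x,y)+w(y,x)]\,d\mu(y). \tag{7}
$$

Fix $\alpha=1/2$ and write $\|\cdot\|_\alpha$ for the $C^\alpha(M)$ norm. Let $X$ be the space of symmetric contravariant 2-tensor fields of class $C^{1,\alpha}(M)$ that vanish on $\partial M$. Put
$$\|h\|_*=\sup\{\langle B,h\rangle:\|B\|_X\le1\}.$$
The next lemma says that the adjoint of $J$ gains one derivative up to the boundary.

**Lemma 3.** *Let $k(x,y)=b(x)e(x,y)$ with $b\in C^\alpha(M)$ and $e\in C^2(M\times M)$. There is $B[k]\in X$ such that*
$$\iint k\,Jh=\tfrac12\langle B[k],h\rangle\quad\text{for all continuous }h,\qquad \|B[k]\|_X\le C\|b\|_\alpha\|e\|_{C^2}.$$

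**Proof.** Normalize $\|b\|_\alpha=\|e\|_{C^2}=1$.

*Exit times.* Let $\ell=\tau_++\tau_-$. At both ends of a chord of length $\ell$ we have $|\frac d{dt}\rho(\gamma(t))|\ge c\ell$. For short chords this follows from strict convexity, and for the others from transversality and compactness. Differentiate the equation $\rho(\gamma(\pm\tau_\pm))=0$ implicitly, noting that $\partial_\theta\gamma(t)=O(|t|)$. Over the interior of $M$ we obtain

$$
|\partial\tau_\pm|\le C\ell^{-1},\quad|\partial^2\tau_\pm|\le C\ell^{-3},\quad|\partial_\theta\tau_\pm|\le C,\quad|\partial_\theta^2\tau_\pm|\le C\ell^{-1}. \tag{8}
$$

Here $\partial$ is any derivative on the unit sphere bundle.

*Two formulas.* Polar coordinates about $x$ give $B[k](z)=\int b(x)L(x,z)\,d\mu(x)$. For $z=\gamma_{x,\theta}(t)$, the kernel is
$$L(x,z)=\frac{\dot\gamma(t)\otimes\dot\gamma(t)}{t^{n-1}D(x,z)}\int_t^{\tau_+(x,\theta)}e(x,\gamma(r))\,r^nD(x,\gamma(r))\,dr .$$
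By the last two bounds in (8), the integral has bounded derivatives in $(t,\theta)$ up to order two. Hence

$$
|\nabla_z^iL(x,z)|\le C|x-z|^{1-n-i},\qquad i=0,1,2. \tag{9}
$$

Now use polar coordinates about $z$, with $x=\gamma_{z,\theta}(-s)$ and $y=\gamma_{z,\theta}(t)$. Then

$$
B[k](z)=\int_{S_zM}\theta\otimes\theta\int_0^{\tau_-}\!\!\int_0^{\tau_+}k(x,y)(s+t)^n\frac{D(z,x)D(x,y)}{D(x,z)}\,dt\,ds\,d\theta. \tag{10}
$$

This vanishes on $\partial M$, where $\tau_+\tau_-=0$.

Take $k=e$ and regard the inner double integral as a function of $(z,\theta,\tau_-,\tau_+)$. Its derivatives of total order at most two, with $i$ of them taken in $\tau_\pm$, are $O(\ell^{n+2-i})$. By (8), its second total derivatives in $z$ are $O(\ell^{n-2})$. Since $n\ge2$, we get $\|B[e]\|_{C^{1,1}}\le C$. One differentiation of (10) also gives, for smooth $\chi$,

$$
|\nabla B[\chi e](z)|\le C\Big(\|\chi\|_\infty+\sup_\theta\int_0^{\tau_-}|\nabla\chi(\gamma_{z,\theta}(-s))|\,ds\Big). \tag{11}
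$$

*The Hölder estimate.* We follow the classical argument for potentials (Gilbarg and Trudinger, 2001, Chapter 4). By (9),
$$\nabla B[k](z)=Z(z)+b(z)\nabla B[e](z),\qquad Z(z)=\int(b(x)-b(z))\nabla_zL(x,z)\,d\mu(x),$$
and $Z$ is bounded. Let $\delta=|z-z'|$. Choose $0\le\chi\le1$ with $\chi=0$ for $|x-z|\le2\delta$, $\chi=1$ for $|x-z|\ge3\delta$, and $|\nabla\chi|\le C/\delta$. The parts of $Z(z)$ and $Z(z')$ weighted by $1-\chi$ are $O(\delta^\alpha)$. The difference of the remaining parts is
$$\int\chi(x)(b(x)-b(z'))\big[\nabla_zL(x,z)-\nabla_zL(x,z')\big]d\mu(x)+(b(z')-b(z))\nabla B[\chi e](z).$$
The first term is $O(\delta^\alpha)$ by (9), and the second is $O(\delta^\alpha)$ by (11). □

## 4. Recovery of the metric

Fix any smooth positive definite contravariant field $a$ on $M$, and put $A=\rho a$. Consider the program

$$
\begin{aligned}
&\text{minimize }\langle A,G\rangle\text{ over admissible pairs }(S,G),\\
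&\text{subject to: }\ r_j(x):=\int S(x,y)\phi_j(y)\,d\mu(y)+\lambda_j\phi_j(x)\ \text{ is constant},\quad1\le j\le N .
\end{aligned}\tag{$P_N$}
$$

The objective and the equality constraints are linear, and (3) is a pointwise linear matrix inequality. Apart from the chosen weight $A$, the program uses only the output of order $N$. Indeed, for large $N$ the support of the output measure is a copy of $M$, on which the $\phi_j$ are the coordinate functions. By (2), the pair $(\sigma,g)$ is feasible.

**Theorem 4.** *Let $(M,g)$ be simple and nondegenerate. There is $N_0=N_0(M,g,\mu,A)$ such that, for every $N\ge N_0$, the pair $(\sigma,g)$ is the unique minimizer of $(P_N)$.*

*Moreover, for any admissible pair put*
$$\Delta=\max\{\langle A,G-g\rangle,0\}+\sum_{j=1}^N\min_{c\in\mathbb R}\|r_j-c\|_{L^1}.$$
*Then $\|G-g\|_*\le C_N\Delta$. If $S$ is $L$-Lipschitz, then also $\|S-\sigma\|_\infty\le C_{N,L}\Delta^{1/(2n+3)}$.*

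To prepare the proof, write
$$u(x,y)=v(x)+v(y)+u_0(x,y),$$
where $u_0$ has mean zero in each variable. Thus $v(x)=\int u(x,y)\,d\mu(y)-\frac12\iint u$. Put
$$\Gamma=m+\|h\|_*,\qquad R=\sum_{j=1}^N\Big\|\int u_0(\cdot,y)\phi_j(y)\,d\mu(y)\Big\|_{L^1}.$$
By (2), the $j$th integral in $R$ is $r_j-\int r_j$, so $R\le2\Delta$.

Since $u=Jh-Q$ with $Q\ge0$, Lemma 3 gives

$$
\Big|\iint b(x)e(x,y)u\Big|\le C\|b\|_\alpha\|e\|_{C^2}\Gamma,\qquad\Big|\int bv\Big|\le C\|b\|_\alpha\Gamma. \tag{12}
$$

The second bound follows from the first with $e=1$. Together they show that the first bound also holds with $u_0$ in place of $u$.

We write $\mathrm{Err}_N$ for any quantity bounded in absolute value by $\varepsilon_N\Gamma+C_NR$, where $\varepsilon_N\to0$ and the constants do not depend on $(S,G)$. For a fixed smooth kernel $\kappa$, we have, uniformly in $b$,

$$
\iint b(x)\kappa(x,y)u=\int(b\kappa)^\sharp v+\|b\|_\alpha\mathrm{Err}_N. \tag{13}
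$$

To see this, note that the difference of the two integrals is $\iint b\kappa u_0$. Split $\kappa=(\kappa-\kappa_N)+\kappa_N$ as in Lemma 1. The first part is bounded by (12), and the second by $C_N\|b\|_\infty R$.

### 4.1. The effect of centering

Double centering hides $v$ from the data. We control it through the vanishing of $u$ on the diagonal, which is encoded in (5).

**Lemma 5.** *Let $\eta>0$.*

*(a) For all large $N$ and all $b$ with $\|b\|_\alpha\le1$, we have $|\int bv|\le Cm+\eta\Gamma+C_NR$, with $C$ independent of $\eta$ and $N$.*

*(b) If $\beta\in C^\alpha(M)$ is positive on $\partial M$, then $\int\beta v\ge-\eta\Gamma-C_NR$ for all large $N$.*

**Proof.** We first show that

$$
\int bv=\mathrm{Err}_N\quad\text{for each fixed }b\in C_c^\infty(\operatorname{int}M). \tag{14}
$$

Let $\varpi$ be the Lebesgue density of $\mu$, let $\zeta_r$ be a standard mollifier, and take $w(x,y)=b(y)\zeta_r(x-y)/\varpi(y)$. Substituting $y=x+rz$ shows that, as $r\to0$, we have $A_w\to0$ in $C^2$ and, by (7), $k_w^\sharp\to-2b$ in $C^1$. Also $|w|\le C_br\,d^{-n-1}$, and $\rho(x)$ is bounded below on the support of $w$. Thus (5) gives $|\iint wq|\le C_brm$. By (6), (12) and (13),
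$$2\int bv=o(1)\Gamma+\mathrm{Err}_N ,$$
where $o(1)\to0$ as $r\to0$. Choosing first $r$ and then $N$ proves (14).

Next, for $b\in C^\alpha$, take $w=\rho(x)b(y)$. Then $k_w=b(y)\kappa(x,y)$ with the fixed kernel $\kappa=-\operatorname{div}_x(\rho\xi)-\rho$. Since $u$ is symmetric, (13) applies after exchanging $x$ and $y$. By (7),
$$k_w^\sharp=-\Big(\int\rho\Big)b+\int\kappa(\cdot,y)b(y)\,d\mu(y).$$
The $C^\alpha$ norm of the last term and the $X$ norm of $A_w$ are at most $C\|b\|_{L^1}$. Hence (6) gives

$$
\Big(\int\rho\Big)\int bv=\iint\rho(x)b(y)q+O(\|b\|_{L^1}\Gamma)+\|b\|_\alpha\mathrm{Err}_N. \tag{15}
$$

For (a), use the precompactness of the unit ball of $C^\alpha$ in $C^0$. There is a finite set of functions $b'\in C_c^\infty(\operatorname{int}M)$ with $\|b'\|_\infty\le2$ such that every $b$ in the ball is as close as we wish in $L^1$ to one of them. Apply (14) to $b'$, and (15) and (5) to $b-b'$.

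For (b), positivity near $\partial M$ lets us choose $b'\in C_c^\infty(\operatorname{int}M)$ with $b'\le\beta$ and $\|\beta-b'\|_{L^1}$ as small as we wish. Apply (14) to $b'$ and (15) to $\beta-b'$. The term containing $q$ is nonnegative. □

### 4.2. A positive certificate

We need a nonnegative weight whose second moment is $a$. For each $x$, consider the strictly convex function
$$H\longmapsto\int\rho(y)e^{H(\xi,\xi)}\,d\mu(y)-a^{ij}(x)H_{ij}$$
of a symmetric form $H$. The directions $\pm\xi(x,y)$ with $y$ interior are dense in the unit sphere, even when $x\in\partial M$. The function therefore tends to $+\infty$ along every ray. This is due to the first term if $H$ has a positive eigenvalue, and to the second otherwise. Its minimizer $H_x$ is smooth in $x$ by the implicit function theorem. Put $w_0(x,y)=\rho(y)e^{H_x(\xi,\xi)}$. Then
$$\int w_0\,\xi\otimes\xi\,d\mu(y)=a(x).$$

**Proposition 6.** *There are $C,c>0$ such that, for all large $N$ and all admissible pairs,*

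$$
\|h\|_*\le Cm+C_NR, \tag{16}
$$

$$
\tfrac12\langle A,h\rangle\ge0.9\iint\rho(x)w_0q+cm-C_NR. \tag{17}
$$

**Proof.** The Gram operator $\mathcal G_xH=\int\rho(y)H(\xi,\xi)\,\xi\otimes\xi\,d\mu(y)$ is invertible and smooth in $x$. For $B\in X$, put
$$w_B(x,y)=\rho(y)\,(\mathcal G_x^{-1}B(x))(\xi,\xi).$$
Then $A_{w_B}=B$ and $|w_B|\le C\|B\|_X\rho(x)\rho(y)$. Moreover, $k_{w_B}$ is a finite sum $\sum_ib_i(x)\kappa_i(x,y)$. Here the $\kappa_i$ are fixed smooth kernels, and the $b_i$ are the components of $B$ and their first derivatives.

For $\|B\|_X\le1$, combining (6), (5), (13) and Lemma 5(a) gives
$$\langle B,h\rangle\le Cm+\tfrac12\Gamma+C_NR$$
for large $N$. Take the supremum over $B$ and absorb $\frac12\|h\|_*$, which is finite. This proves (16).

Let $B_1=B[1]$, so that $\frac12\langle B_1,h\rangle=m+\iint u$. For $t>0$, put $w=\rho(x)w_0-tw_{B_1}$. Then $A_w=A-tB_1$, and (6) becomes
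$$\tfrac12\langle A,h\rangle=\iint wq+tm+\iint(k_w+t)u .$$
For small $t$ we have $w\ge0.9\rho(x)w_0$. By (13), the last integral equals $\int\beta v+\mathrm{Err}_N$, where $\beta=(k_w+t)^\sharp$.

Let $x\in\partial M$. Then $\rho(x)=0$ and $w_0(\cdot,x)=0$, so (7) gives
$$\beta(x)=-\int w_0(x,y)\,d\rho_x(\xi)\,d\mu(y)+O(t).$$
The vector $\xi(x,y)$ points strictly outward for $y\ne x$. Hence $\beta>0$ on $\partial M$ when $t$ is small. Fix such a $t$. By Lemma 5(b) and (16), for large $N$,
$$\iint(k_w+t)u\ge-\tfrac12tm-C_NR .$$
This proves (17) with $c=t/2$. □

**Proof of Theorem 4.** Proposition 6 gives $\Gamma\le C_N\Delta$. A feasible pair whose objective is at most $\langle A,g\rangle$ has $\Delta=0$. It follows that $h=0$ and $Q=0$, so $u=0$.

For the last estimate, apply (12) with $b=1$ and with $e$ a nonnegative bump of integral one and radius $r$ in $M\times M$. This gives $\|u\|_\infty\le C_Lr+C_Nr^{-2n-2}\Delta$. Take $r=\Delta^{1/(2n+3)}$ if $\Delta$ is small. Otherwise the estimate follows from the Lipschitz bound. □

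**Remark.** Nondegeneracy was used only through Lemma 1. On *every* simple manifold, the same proof recovers $g$ from the action of $K$ on finitely many test functions, for example the polynomials up to some degree. Nondegeneracy allows these to be the leading eigenfunctions.

## 5. Uniqueness among convex manifolds

Call a compact connected smooth Riemannian manifold *convex* if every shortest path in it solves the geodesic equation. Its boundary is assumed smooth and may be empty. In this section each manifold carries its normalized volume measure.

**Theorem 7.** *Let $(M,g)$ be simple and nondegenerate. There is $N_1$ such that the following holds for all $N\ge N_1$. If a convex $n$-manifold $(M',g')$ has the same augmented output of order $N$, then*
$$\operatorname{Vol}(M')\ge\operatorname{Vol}(M),$$
*with equality only if $M'$ is isometric to $M$.*

In particular, the augmented output and the total volume determine $M$. The number $N_1$ does not depend on $M'$.

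**Proof.** Suppose that $c_0=\operatorname{Vol}(M')/\operatorname{Vol}(M)\le1$. Primes denote objects on $M'$. We fix a small $\varepsilon>0$ depending only on $M$, and then take $N$ large.

*Step 1: a $C^1$ map from $M'$ to $M$.* For fixed $x$, the shortest path from $x$ to $y$ is unique for almost every $y$. Indeed, where $d'(x,\cdot)$ is differentiable, its gradient determines the terminal velocity. Let $-\xi'(x,y)$ be the initial velocity of this path, parameterized on $[0,1]$. Limits of shortest paths are shortest paths, so $x\mapsto\int\xi'(x,y)\psi(y)\,d\mu'(y)$ is continuous for bounded $\psi$. It is almost everywhere the gradient of the Lipschitz function $\int\sigma'(x,y)\psi(y)\,d\mu'(y)$, which is therefore $C^1$. By (1) and (2), all the $\phi_j'$ are $C^1$.

Put $\Phi=(\phi_0,\dots,\phi_N)$. It is an embedding, and equality of the output measures gives $\Phi'(M')=\Phi(M)$. Thus $\pi=\Phi^{-1}\circ\Phi'$ is a $C^1$ surjection with $\pi_*\mu'=\mu$ and $\phi_j'=\phi_j\circ\pi$. By (1) and (2),

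$$
\int\sigma'(x',y')\psi(\pi y')\,d\mu'(y')=\int\sigma(\pi x',y)\psi(y)\,d\mu(y),\qquad\psi\in E_N. \tag{18}
$$

*Step 2: the map almost does not expand.* For positive $\psi\in E_N$ with $\int\psi=1$, put
$$f_\psi(x)=\Big(\int d(x,y)^2\psi(y)\,d\mu(y)\Big)^{1/2}.$$
By (18) and Minkowski's inequality, $f_\psi\circ\pi$ is 1-Lipschitz on $M'$.

Given a unit vector $\theta$ at $x\in M$, choose $p\ne x$ with $\xi(x,p)/|\xi(x,p)|$ close to $\pm\theta$. If $\psi\mu$ is close to $\delta_p$, then $|df_\psi(\theta)|>1-\varepsilon$. By Lemma 1 and compactness of the unit sphere bundle, one $N$ supplies such a $\psi$ for every $\theta$. Hence $\|d\pi\|\le(1-\varepsilon)^{-1}$.

*Step 3: the map is a diffeomorphism.* For open $U\subset M'$ we have $\operatorname{Vol}(U)\le c_0\operatorname{Vol}(\pi U)$. Thus $\operatorname{Jac}\pi\ge1/c_0$, so $\pi$ is an immersion, locally injective up to the boundary. The area formula gives
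$$\sum_{x'\in\pi^{-1}(x)}\frac1{\operatorname{Jac}\pi(x')}=c_0\le1\quad\text{for almost every }x.$$
Each term is at least $(1-\varepsilon)^n>1/2$. So almost every point has exactly one preimage, and $\operatorname{Jac}\pi\equiv1/c_0$.

The image of a small neighborhood of $x'$ has Lebesgue density $1$ at $\pi x'$ if $x'$ is interior, and density $1/2$ if $x'\in\partial M'$. These densities add up to the density of $M$. Hence a point of $\partial M$ has one preimage, and an interior point has either one interior preimage or two boundary preimages.

Let $\Sigma\subset\operatorname{int}M$ be the set of points with two preimages. It is closed in $M$, by compactness and local injectivity. Near each of its points it coincides with the image of a piece of $\partial M'$. So $\Sigma$ is a closed $C^1$ hypersurface in an open ball. If nonempty, it separates $M$ by the Jordan–Brouwer theorem. But $\pi(\operatorname{int}M')$ is connected, dense and disjoint from $\Sigma$. Therefore $\Sigma$ is empty, and $\pi$ is a $C^1$ diffeomorphism.

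*Step 4: the map is an isometry.* Transport $(\sigma',g')$ by $\pi$ to an admissible pair $(S,G)$ on $M$. We have $G\ge(1-\varepsilon)^2g$ and $\det G\le\det g$. For small $\varepsilon$, the eigenvalues $h_i$ of $h$ relative to $g$ therefore satisfy $|h_i|\le0.01$. Since $\log(1+t)\ge t-0.51t^2$ in this range and $\sum_i\log(1+h_i)\le0$,

$$
\operatorname{tr}h\le0.51|h|^2,\qquad |h|^2=\sum_ih_i^2. \tag{19}
$$

By (18), $u(x,\cdot)$ is orthogonal to $E_N$, so $R=0$. Use Proposition 6 with $a=g^{-1}$, together with (5). For some $c_1>0$ independent of $N$,

$$
\tfrac12\int\rho\operatorname{tr}h\ge\iint\rho(x)(0.9w_0+c_1)q. \tag{20}
$$

Identify vectors and covectors by $g$, and put $Y=d_xu-h\xi=d_xS-G\xi$. By (3) and (4),
$$q\ge\tfrac12|Y|_{G^{-1}}^2\ge0.49|Y|^2.$$

For almost every $x$, the components of $d_xu(x,\cdot)$ are orthogonal to $E_N$. By Lemma 1, $w_0\xi$ differs by a field $e$ with $|e|\le\varepsilon$ from a field with components in $C^\infty(M)\otimes E_N$. Fix $x$ and integrate in $y$ only. Since $\int w_0|h\xi|^2=|h|^2$,
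$$
\begin{aligned}
\int w_0|Y|^2&\ge|h|^2-2\int w_0\,d_xu\cdot h\xi=|h|^2-2\int(Y+h\xi)\cdot he\\
&\ge(1-C\varepsilon)|h|^2-\varepsilon\int|Y|^2 .
\end{aligned}
$$
For small $\varepsilon$, it follows that $\int(0.9w_0+c_1)|Y|^2\ge0.8|h|^2$. Now (19) and (20) give
$$0.255\int\rho|h|^2\ge0.392\int\rho|h|^2 .$$
Hence $h=0$. So $\pi$ is an isometry, and $c_0=1$. □

## 6. The nondegeneracy condition

**Theorem 8.** *For every $n\ge2$, the nondegenerate metrics form a dense $G_\delta$ subset of the simple metrics on the $n$-ball, in the $C^\infty$ topology.*

**Proof.** We use the standard fact, obtained from the geodesic equation and the implicit function theorem, that for some fixed $l_0$ the map $g\mapsto\sigma_g$ is twice continuously differentiable from $C^{l_0}$ to $C^2(M\times M)$ near each simple metric. Its derivative is $J$.

For $f\in C^2(M)$, the condition $\operatorname{dist}_{C^2}(f,V_g)<\varepsilon$ is open in $g$. By separability and Baire's theorem, it suffices to show that it is dense.

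Fix $g$. Consider families $f_{\tilde g}\in C^2(M)$ that depend continuously on $\tilde g$ near $g$. Call a family *attainable* if, for each such $\tilde g$ and each $\varepsilon>0$, there are metrics $g'$ arbitrarily close to $\tilde g$ with $\operatorname{dist}_{C^2}(f_{\tilde g},V_{g'})<\varepsilon$. Finite linear combinations of attainable families are attainable. To see this, perturb successively, making each perturbation small enough to preserve the earlier open conditions. It remains to find attainable families whose values at $g$ span a dense subspace.

*Step 1: oscillating perturbations.* Take $g$-normal coordinates at an interior point $p$. Put $\omega(x)=\eta\cdot x+|x|^2/2$, where $1\le|\eta|\le4$. Let $U$ be a small ball about $p$, and let $\chi\in C_c^\infty(U)$. We show that the real and imaginary parts of

$$
f(y)=\lim_{\epsilon\downarrow0}\int\frac{\chi(x)\sigma(x,y)}{\epsilon-i\,d\omega_x(\xi(x,y))}\,dx \tag{21}
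$$

are attainable. In this step $\sigma$, $\xi$ and $J$ refer to $\tilde g$.

Let $H\in C_c^\infty(2U)$ equal $1$ on $U$. Put $b_\Lambda=\chi e^{i\Lambda\omega}$ and $h_\Lambda=H\cos(\Lambda\omega)\tilde g$. Let $\gamma(s)$, $0\le s\le1$, be the geodesic from $x$ to $y$. Then $2\Lambda\int b_\Lambda Jh_\Lambda\,dx=I_++I_-$, where
$$I_\pm(y)=\Lambda\int_0^1\!\!\int\chi(x)\sigma(x,y)H(\gamma(s))\,e^{i\Lambda[\omega(x)\pm\omega(\gamma(s))]}\,dx\,ds .$$
As $U$ shrinks, the support of the integrand approaches the set $\{x=y=p\}\cup\{x=p,\ s=0\}$. We examine the phases on this set for $\tilde g=g$. The conclusions persist for small $U$ and nearby $\tilde g$, uniformly in $\eta$.

The $x$-gradient of the phase of $I_+$ on this set is $(2-s)\eta\ne0$. Hence $I_+\to0$ in $C^2$.

Write the phase of $I_-$ as $s\Theta(x,y,s)$. The function $\Theta$ is smooth, and $\Theta(x,y,0)=d\omega(\xi)$. At $x=y=p$ we have $\nabla_x\Theta=\eta$. At $x=p$, $s=0$ we have $d_x\Theta(\xi)=\Theta+|\xi|^2$, so $\Theta$ and $\nabla_x\Theta$ do not vanish together when $y\neq p$. Thus, locally in $y$, one of two cases holds throughout the support.

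- If $\nabla_x\Theta\ne0$, substitute $t=\Lambda s$ and integrate by parts in $x$. The inner integral and its first two $y$-derivatives are $O((1+t)^{-2})$, uniformly in $\Lambda$. Dominated convergence gives $I_-\to\int_0^\infty\!\int\chi\sigma e^{it\,d\omega(\xi)}\,dx\,dt=f$.
- If $s$ is small and $\partial_s(s\Theta)\ne0$, integrate by parts four times in $s$. The first boundary term at $s=0$ is $f$, and all other terms tend to zero in $C^2$.

So $I_-\to f$ in $C^2(M)$. The same estimates show that (21) converges in $C^2$ and depends continuously on $\tilde g$, $\eta$ and $\chi$.

Now take $g'=\tilde g+\Lambda^{-l}h_\Lambda$ with $l>2l_0+1$. Then
$$\sigma_{g'}=\sigma+\Lambda^{-l}Jh_\Lambda+O(\Lambda^{2l_0-2l})\quad\text{in }C^2 .$$
Both $\int b_\Lambda\,dx$ and $\int b_\Lambda\sigma(x,\cdot)\,dx$ decay faster than any power of $\Lambda$. Therefore
$$2\Lambda^{l+1}\int b_\Lambda(x)\big[\sigma_{g'}(x,\cdot)-\sigma_{g'}(p,\cdot)\big]\,dx\longrightarrow f\quad\text{in }C^2 .$$
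The real and imaginary parts of the left side lie in the closure of $V_{g'}$. Also $g'\to\tilde g$ in $C^{l-1}$, and $l$ is arbitrarily large. This proves attainability.

*Step 2: averaging.* Let $\nu\in C^2(M)^*$ annihilate all the functions (21) at $g$. For smooth $F$ on the unit sphere bundle $SM$, put
$$PF(y)=\int d(x,y)\,F(x,\xi/|\xi|)\,d\mu(x).$$
Differentiating the kernel twice gives

$$
\|PF\|_{C^2}\le C\sup_y\int\|F(x,\cdot)\|_{C^2}\,d(x,y)^{-1}\,d\mu(x), \tag{22}
$$

and $d^{-1}$ is integrable because $n\ge2$.

Take $\hat c\in C_c^\infty(\{2<|\zeta|<3\})$, and put $c(z)=\int\hat c(\zeta)e^{i\zeta\cdot z}\,d\zeta$. In (21), replace $\chi(x)$ by $\chi(x)\hat c(\eta+x)$ and integrate over $\eta$. We find that $\nu$ annihilates
$$y\longmapsto\int\chi(x)\sigma(x,y)\int_0^\infty c(t\xi)\,dt\,dx .$$

The functions $\theta\mapsto\int_0^\infty c(t\theta)\,dt$ span a dense subspace of $C^\infty(S^{n-1})$. Indeed, a distribution annihilating them extends to a homogeneous distribution of degree $1-n$ whose Fourier transform vanishes on an annulus, and hence off the origin. This extension is a homogeneous polynomial of negative degree, so it is zero.

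It follows that $\nu(PF)=0$ when $F$ is supported over $U$. A partition of unity and (22) extend this to all $F\in C^\infty(SM)$.

*Step 3: $P$ maps onto $C^\infty(M)$.* Put $\check F(x,\theta)=F(x,-\theta)$. Polar coordinates about $y$ give
$$PF(y)=\int_{S_yM}\int_0^{\tau_-}\check F(\dot\gamma_{y,\theta}(-t))\,t^nD(y,\gamma_{y,\theta}(-t))\,dt\,d\theta .$$
By a partition of unity, it suffices to treat $f$ supported near a point $y_0\in M$. Choose $\theta_0$ with $\tau_-(y_0,\theta_0)>0$. Choose a smooth $f_1$ on $SM$, supported near $(y_0,\theta_0)$, whose fiber integral is $f$.

Along each chord $\gamma$, parameterized from its entry point, solve
$$f_1(\dot\gamma(s))=\int_0^s\check F(\dot\gamma(s'))\,(s-s')^nD(\gamma(s),\gamma(s'))\,ds' .$$
The left side vanishes near $s=0$, and it vanishes identically on chords that are nearly tangent to the boundary. Differentiating $n+1$ times gives an equivalent Volterra equation of the second kind. Its solution is smooth on $SM$ and satisfies $PF=f$. Thus $\nu=0$, and the Hahn–Banach theorem completes the proof. □

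**Example.** *Every simple domain $M$ in the round sphere $S^2$ is nondegenerate.*

Let $\nu\in C^2(M)^*$ annihilate $V_g$, and fix an interior point $p$. Put $t=p\cdot y=\cos\theta$, where $\theta\le\theta_0<\pi$ on $M$. The Laplacian acts on functions of $t$ as $\mathcal L=\partial_t(1-t^2)\partial_t$. Differentiating in $p$ shows that $\nu(\mathcal L^k\sigma)=0$ for $k\ge1$. A direct computation gives
$$\mathcal L^2\sigma=-1+\Psi'(t),\qquad \Psi(t)=\frac\theta{\sin\theta}=\int_0^\infty\frac{ds}{\cosh s+t}.$$

Let $p_\tau=P_{-1/2+i\tau}$ be the conical function, so that $\mathcal Lp_\tau=(\tau^2+\frac14)p_\tau$. Mehler's formula (Olver et al., 2010, Section 14.20) states that, for $z,t\ge1$,
$$\frac1{z+t}=\pi\int_0^\infty\frac{\tau\tanh\pi\tau}{\cosh\pi\tau}\,p_\tau(z)p_\tau(t)\,d\tau .$$
It extends analytically to $t>-1$. For $\theta\le\theta_0$, each $t$-derivative of $p_\tau$ is bounded by a polynomial in $\tau$ times $e^{\theta_0\tau}$. For $z\ge1$, the Legendre equation and $|p_\tau(z)|\le1$ give $|p_\tau'(z)|\le(\tau^2+\frac14)/(z+1)$.

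Differentiate Mehler's formula in $z$, set $z=\cosh s$, and integrate over $s$. This gives $\Psi'=\int_0^\infty c(\tau)p_\tau\,d\tau$, where $c$ is continuous, $c\not\equiv0$, and $|c(\tau)|\le C(1+\tau)^3e^{-\pi\tau}$. Therefore
$$\int_0^\infty c(\tau)\,\nu(p_\tau)\,(\tau^2+\tfrac14)^k\,d\tau=0,\qquad k\ge0 .$$
The function $c(\tau)\nu(p_\tau)$ decays exponentially and its even extension has zero moments, so it vanishes. Since $\nu(p_\tau)$ is entire in $\tau$, it vanishes identically. In particular, $\nu(P_l(p\cdot y))=0$ for every Legendre polynomial $P_l$ and every interior $p$. These functions span all spherical harmonics, so $\nu=0$.

**Remark.** Not every curved metric is nondegenerate. On the round $S^3$, applying the Laplacian twice to $\sigma(p,\cdot)$ gives a constant, so $V_g$ consists of biharmonic functions. For such manifolds we obtain only the version with test functions stated at the end of Section 4.

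## 7. Conclusions

On a generic simple manifold the continuum Isomap operator has infinite rank, yet finitely many of its eigenpairs suffice to recover the metric exactly and stably. The truncated coordinates need not reproduce the distances, but they constrain them enough for a convex program to restore what was discarded. For uniform sampling, the manifold is the unique convex manifold of least volume, in its dimension, with the given augmented output.

Three questions remain open. The first is whether $N$ can be bounded in terms of the dimension for generic metrics. The second is whether the positive eigenvalues alone suffice. The third is the extension to closed manifolds, where the cut locus obstructs our proof of Lemma 3.

## References

Adams, H., Blumstein, M., Kassab, L., 2020. Multidimensional scaling on metric measure spaces. Rocky Mountain J. Math. 50, 397–413.

Arias-Castro, E., Javanmard, A., Pelletier, B., 2020. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. J. Mach. Learn. Res. 21; arXiv:1810.09569.

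Besson, G., Courtois, G., Gallot, S., 1995. Entropies et rigidités des espaces localement symétriques de courbure strictement négative. Geom. Funct. Anal. 5, 731–799.

Burago, D., Ivanov, S., 2010. Boundary rigidity and filling volume minimality of metrics close to a flat one. Ann. Math. 171, 1183–1211.

Candès, E.J., Fernandez-Granda, C., 2014. Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math. 67, 906–956.

Croke, C.B., 1991. Rigidity and the distance between boundary points. J. Differential Geom. 33, 445–464.

Gilbarg, D., Trudinger, N.S., 2001. Elliptic Partial Differential Equations of Second Order. Springer, Berlin.

Kroshnin, A., Ma, T., Stepanov, E., 2025. On the signature of squared distance matrices of metric measure spaces. arXiv:2508.07340.

Kroshnin, A., Stepanov, E., Trevisan, D., 2022. Infinite multidimensional scaling for metric measure spaces. ESAIM Control Optim. Calc. Var. 28; arXiv:2201.05885.

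Lim, S., Mémoli, F., 2024. Classical multidimensional scaling on metric measure spaces. Inf. Inference 13; arXiv:2201.09385.

Ma, T., Stepanov, E., 2024. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571.

Maria, C., Oudot, S., Solomon, E., 2020. Intrinsic topological transforms via the distance kernel embedding. arXiv:1912.02225.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (Eds.), 2010. NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge.

Paternain, G.P., Salo, M., Uhlmann, G., 2023. Geometric Inverse Problems, with Emphasis on Two Dimensions. Cambridge University Press, Cambridge.

Stefanov, P., Uhlmann, G., 2004. Stability estimates for the X-ray transform of tensor fields and boundary rigidity. Duke Math. J. 123, 445–467.

Tenenbaum, J.B., de Silva, V., Langford, J.C., 2000. A global geometric framework for nonlinear dimensionality reduction. Science 290, 2319–2323.

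Trosset, M.W., Buyukbas, G., 2020. Rehabilitating Isomap: Euclidean representation of geodesic structure. arXiv:2006.10858.

Zha, H., Zhang, Z., 2007. Continuum Isomap for manifold learnings. Comput. Statist. Data Anal. 52, 184–200.
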